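\documentclass[11pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ep}{{\mathrm{E}}}
\renewcommand{\Pr}{{\mathrm{P}}}

\begin{document}

\title[CLT for Many Approximate Means]{A Short Proof of the High-Dimensional CLT for Many Approximate Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives an elementary, self-contained proof of the central limit theorem for many approximate means of Belloni, Chernozhukov, Chetverikov, Hansen, and Kato. The theorem is obtained under its original conditions, with its original rate and an explicit constant. We replace the summands by Gaussian vectors one at a time and pay for each replacement by a deterministic shift of the faces of the rectangle. For the logit approximation to the indicator, the inequality that permits this follows from expanding $1/(1+u)$ to second order. No interpolation path, recursion on the approximation error, Stein kernel, or maximal inequality for sums is needed.
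\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}
In this note, we revisit the main distributional result of Belloni, Chernozhukov, Chetverikov, Hansen, and Kato \cite{BCCHK18}, their Theorem 2.1. It says that an approximately linear estimator of $p$ parameters is approximately Gaussian over rectangles, even when $p$ is far larger than the sample size $n$. Their bootstrap confidence intervals, their analysis of the Romano--Wolf procedure, and their Gaussian approximation for debiased regularized GMM all rest on this theorem. Their estimation bounds for regularized GMM are a separate matter and are not treated here.

The proof in \cite{BCCHK18} is a reduction to two imported results: the CLT for exact means of \cite{CCK17} and Nazarov's anti-concentration inequality. We assume neither. Our only outside ingredients are Gaussian integration by parts, the normal tail bound, and the inequalities of Markov, H\"older, and Jensen.

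\subsection{Paying for Replacements by Moving the Thresholds}
A rectangle in $\RR^p$ is described by $d=2p$ one-sided inequalities. We approximate the indicator of $\{x\in\RR^d\colon x\le 0\}$ by the logit probability
\begin{equation}\label{eq: logit}
F(x):=\frac{1}{1+\sum_{j=1}^d e^{x_j}}.
\end{equation}
Suppose that $X$ and $Y$ take values in $[-1,1]^d$ and share their first and second moments, and let $m_j:=\Ep|X_j|^3+\Ep|Y_j|^3$. The key observation is that, for a numerical constant $K$,
\begin{equation}\label{eq: key}
\Ep[F(z+X+Km)]\le \Ep[F(z+Y)]\quad\text{for all }z\in\RR^d.
\end{equation}
Indeed, the error from exchanging $X$ and $Y$ is at most a multiple of $\sum_j m_j|\partial_jF(z)|$, and to first order this sum is the decrease in $F$ caused by the shift $m$. Inequality \eqref{eq: key} has no remainder term. It can therefore be applied $n$ times in a row, with no information about the distributions of the intermediate sums.

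\medskip
\noindent
{\bf Notation.} We write $[n]=\{1,\dots,n\}$ and $\|x\|_\infty=\max_j|x_j|$. Inequalities between vectors, and expressions such as $e^x$, $x^2$, and $|x|^3$ for a vector $x$, are understood coordinatewise. Adding a scalar to a vector means adding it to every coordinate. The truncation $\bar x$ of a vector $x$ is given by $\bar x_j:=x_j1\{|x_j|\le1\}$. The logit weights are $\pi_j(x):=e^{x_j}F(x)$ for $j\in[d]$, so that $F+\sum_j\pi_j=1$. Throughout, $K:=27e^3$.

\section{Gaussian Approximation for Many Approximate Means}\label{sec: clt}

\subsection{Setting}
Let $\hat\theta$ be an estimator of $\theta_0\in\RR^p$ such that
$$
\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^nZ_i+r_n,
$$
with $Z_1,\dots,Z_n$ independent and centered. The $Z_i$'s may have different distributions, and the matrix $V:=n^{-1}\sum_{i=1}^n\Ep[Z_iZ_i']$ may be singular. We take $pn\ge2$, so that $\log(pn)>0$. For constants $B_n\ge1$, $\delta_n>0$, and $\beta_n\ge0$, we impose the following conditions, labeled as in \cite{BCCHK18}.

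\medskip
\noindent\textbf{Condition M}. \textit{For every $j\in[p]$, $n^{-1}\sum_{i=1}^n\Ep[Z_{ij}^2]\ge1$ and $n^{-1}\sum_{i=1}^n\Ep|Z_{ij}|^3\le B_n$.}

\medskip
\noindent\textbf{Condition E}. \textit{At least one of the following is true:
\begin{itemize}
\item[E.1] $\max_{i,j}\Ep[\exp(|Z_{ij}|/B_n)]\le2$ and $(B_n^2\log^7(pn)/n)^{1/6}\le\delta_n$;
\item[E.2] $\max_i\Ep\|Z_i\|_\infty^4\le B_n^4$ and $(B_n^4\log^7(pn)/n)^{1/6}\le\delta_n$.
\end{itemize}}

\medskip
\noindent\textbf{Condition A}. \textit{$\Pr(\|r_n\|_\infty>\delta_n/\log^{1/2}(pn))\le\beta_n$.}

\medskip
In \cite{BCCHK18}, Condition M also bounds fourth moments, and Condition A also restricts estimators of the $Z_i$'s. We have dropped these two requirements because the proof does not use them.

\subsection{The CLT}
Denote by $\mathcal A$ the class of closed rectangles in $\RR^p$, bounded or not, with sides parallel to the axes.

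\begin{theorem}[CLT for Many Approximate Means; Theorem 2.1 of \cite{BCCHK18}]\label{thm: clt}
If Conditions M, E, and A hold, then
$$
\sup_{A\in\mathcal A}\Big|\Pr(\sqrt n(\hat\theta-\theta_0)\in A)-\Pr(N(0,V)\in A)\Big|\le 3300\,\delta_n+\beta_n.
$$
\end{theorem}

Appendix \ref{app: tools} proves the three lemmas we need, and Appendix \ref{app: proofs} deduces the theorem from them. We have not tried to make the constant small.

\begin{remark}[Where the Rate Comes From]
Put $L=\log(pn)$ and smooth at bandwidth $h$. Passing between indicators and $F(\cdot/h)$ moves the faces of the rectangle by $O(hL)$, and the $n$ replacements move them by $O(B_n/(h^2\sqrt n))$. Balancing the two gives a displacement of order $(B_nL^2/\sqrt n)^{1/3}$. Each unit of displacement costs $O(\sqrt L)$ in Gaussian probability, which yields $(B_n^2L^7/n)^{1/6}$. Adding up uniform bounds on the replacement errors would instead cost $B_n/(h^3\sqrt n)$ in probability and lead to the slower rate $n^{-1/8}$.
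\end{remark}

\begin{remark}[Other Polynomial Moments]\label{rem: q}
The theorem remains true, with the same constant, if Condition E is replaced by the following: for some $q\ge2$,
$$
\max_{i\in[n]}\Ep\|Z_i\|_\infty^q\le B_n^q\quad\text{and}\quad
\Big(\frac{B_n^2\log^7(pn)}{n}\Big)^{1/6}+\Big(\frac{B_n^2\log^3(pn)}{n^{1-2/q}}\Big)^{1/3}\le\delta_n.
$$
This covers the variant E.2$'$ of \cite{BCCHK18}, where $q\ge4$ and the constant depends on $q$.
\end{remark}

\section{Bibliographical Notes and Open Problems}
The replacement method is due to Lindeberg \cite{L22}, and Chatterjee \cite{C05} combined it with the smooth maximum $\log\sum_je^{x_j}$. Gaussian approximation of maxima with $p\gg n$ was developed in \cite{CCK13}, at rate $n^{-1/8}$ up to logarithms. For exact means, Theorem \ref{thm: clt} comes from Proposition 2.1 of \cite{CCK17}. The proof there uses two smoothing scales, a Slepian--Stein interpolation, stability bounds for the array of third derivatives, and a recursive inequality in the manner of Bolthausen.

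Later work has sharpened the rate. Koike \cite{K21} reduced $\log^7$ to $\log^5$ by combining Stein kernels with the randomized Lindeberg method of \cite{DZ20}, and \cite{CCKK22} reached $n^{-1/4}$ by iterating that method. Still without restrictions on correlations, and up to logarithms, \cite{GZ26} obtained $n^{-1/3}$, and \cite{LM26,CCKK26,HC26} obtained $n^{-1/2}$ for light-tailed summands. Our contribution is the proof, and we do not recover these sharper rates.

The most direct earlier route that we know of is the comparison in Lemma A.1 of \cite{CCKK22}, together with its logistic version used for Theorem 2(ii) of \cite{CCKK26}; see Section 1.4 of the latter. That route interpolates along a Slepian path, exchanges each summand with an independent copy, expands to a fourth-order remainder, and uses a maximal inequality for sums. Here Lemma \ref{lem: one} takes the place of all four steps. It has two further economies. Each coordinate receives its own shift, so the averaged moments in Condition M suffice without randomizing the order of the replacements. Truncation is absorbed in the same cubic error as the expansion, so the truncated vectors need no recentering and no Gaussian comparison inequality is required.

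Several ingredients are borrowed. Smoothing by \eqref{eq: logit} goes back to McFadden \cite{M89} and is used for the present problem in \cite{GZ26,CCKK26,HC26}. The closest relative of \eqref{eq: key} that we know of is in He and Cheng \cite{HC26}; see also Appendix H of \cite{CCKK26}. They too absorb a Taylor error in a term of fixed sign and prove two one-sided inequalities. They do so by an entropy correction along an interpolation, which moves the point of evaluation by an implicitly defined, state-dependent amount. Our shift is a fixed vector of third moments, acting like the compensator of a supermartingale. We have not seen \eqref{eq: key} in the literature.

Lemma \ref{lem: anti} is a form of Nazarov's inequality \cite{N03,CCK17b}. Versions in terms of the expected maximum, which is the quantity our computation produces, appear in \cite{BFS24,CCKK26,IG26}. We claim no novelty for this lemma, and prove it to keep the note self-contained. We do not know whether an argument as short as the present one can reach the optimal rates of \cite{CCKK26,HC26}.

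\appendix

\section{Fundamental Tools}\label{app: tools}

\subsection{Tool Set 1: Replacement with a Shift}

\begin{lemma}[One Replacement]\label{lem: one}
Let $X$ and $Y$ be random vectors in $\RR^d$ with finite third moments, $\Ep[X]=\Ep[Y]$, and $\Ep[XX']=\Ep[YY']$. Define $m\in\RR^d$ by $m_j:=\Ep|X_j|^3+\Ep|Y_j|^3$. Then
$$
\Ep[F(z+\bar X+Km)]\le\Ep[F(z+\bar Y)]\quad\text{for all }z\in\RR^d.
$$
\end{lemma}

\begin{proof}
Fix $z$ and write $\langle a\rangle:=\sum_j\pi_j(z)a_j$ for $a\in\RR^d$. For $x\in\RR^d$, put $u:=\langle e^{\bar x}-1\rangle$. Then
\begin{equation}\label{eq: ratio}
\frac{F(z)}{F(z+\bar x)}=F(z)+\langle e^{\bar x}\rangle=1+u\in[e^{-1},e].
\end{equation}

We first bound the cost of the replacement. Coordinatewise,
$$
|e^{\bar x}-1|\le2|x|,\qquad|e^{\bar x}-1-x|\le x^2,\qquad|e^{\bar x}-1-x-x^2/2|\le2|x|^3.
$$
These bounds follow from the exponential series when $|x_j|\le1$, and from $e^{\bar x_j}-1=0$ when $|x_j|>1$. The weights sum to at most one, so H\"older's inequality bounds both $\langle|x|\rangle\langle x^2\rangle$ and $\langle|x|\rangle^3$ by $\langle|x|^3\rangle$. Hence
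$$
|u-\langle x+x^2/2\rangle|\le2\langle|x|^3\rangle,\qquad
|u^2-\langle x\rangle^2|\le\langle x^2\rangle\cdot3\langle|x|\rangle\le3\langle|x|^3\rangle,\qquad
|u|^3\le8\langle|x|^3\rangle.
$$
Insert these into $1/(1+u)=1-u+u^2-u^3/(1+u)$. Since $2+3+8e<27$, we get
$$
\Big|\frac{F(z+\bar x)}{F(z)}-Q(x)\Big|\le27\langle|x|^3\rangle,\qquad Q(x):=1-\langle x+x^2/2\rangle+\langle x\rangle^2.
$$
The polynomial $Q$ is quadratic, so $\Ep[Q(X)]=\Ep[Q(Y)]$. Using $F(z)\le eF(z+\bar Y)$ from \eqref{eq: ratio}, we conclude that
\begin{equation}\label{eq: cost}
\Ep[F(z+\bar X)]\le\Ep[F(z+\bar Y)]+27\langle m\rangle F(z)\le(1+27e\langle m\rangle)\,\Ep[F(z+\bar Y)].
\end{equation}

We next bound the gain from the shift. Since $e^{\bar x+Km}\ge e^{\bar x}+Km/e$ and $1+u\le e$,
$$
\frac{F(z)}{F(z+\bar x+Km)}\ge1+u+27e^2\langle m\rangle\ge(1+u)(1+27e\langle m\rangle).
$$
By \eqref{eq: ratio}, this says that $F(z+\bar x+Km)\le F(z+\bar x)/(1+27e\langle m\rangle)$. Set $x=X$, take expectations, and apply \eqref{eq: cost}.
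\end{proof}

\begin{lemma}[Comparison of Sums]\label{lem: sums}
Let $X_1,\dots,X_n,Y_1,\dots,Y_n$ be independent random vectors in $\RR^d$ such that each pair $(X_i,Y_i)$ is as in Lemma \ref{lem: one}. Define
$$
\mu:=\max_{j\in[d]}\sum_{i=1}^n\big(\Ep|X_{ij}|^3+\Ep|Y_{ij}|^3\big),\qquad
\gamma:=\Pr\Big(\max_{i,j}|X_{ij}|>1\Big)+\Pr\Big(\max_{i,j}|Y_{ij}|>1\Big).
$$
Then, for all $y\in\RR^d$,
$$
\Pr\Big(\sum_{i=1}^nX_i\le y\Big)\le\Pr\Big(\sum_{i=1}^nY_i\le y+2\log(dn)+K\mu\Big)+\gamma+\frac2n.
$$
\end{lemma}

\begin{proof}
Let $m_i$ be the vector that Lemma \ref{lem: one} attaches to $(X_i,Y_i)$. Replace $\bar X_i+Km_i$ by $\bar Y_i$ for $i=1,\dots,n$ in turn, each time applying that lemma conditionally on the other summands. Since $F$ decreases in every coordinate and $\sum_im_i\le\mu$, we obtain for all $z$ that
$$
\Ep\Big[F\Big(z+\sum_i\bar X_i+K\mu\Big)\Big]\le\Ep\Big[F\Big(z+\sum_i(\bar X_i+Km_i)\Big)\Big]\le\Ep\Big[F\Big(z+\sum_i\bar Y_i\Big)\Big].
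$$
With $\ell:=\log(dn)$, the definition \eqref{eq: logit} gives
$$
1\{x\le-\ell\}-1/n\le F(x)\le1\{x\le\ell\}+1/n.
$$
The choice $z=-y-\ell-K\mu$ thus yields $\Pr(\sum_i\bar X_i\le y)\le\Pr(\sum_i\bar Y_i\le y+2\ell+K\mu)+2/n$. Removing the truncations costs at most $\gamma$.
\end{proof}

\subsection{Tool Set 2: Gaussian Anti-Concentration}

\begin{lemma}[Nazarov's Inequality]\label{lem: anti}
Let $G$ be a centered Gaussian vector in $\RR^d$ whose coordinates have variance at least one. Then, for all $y\in\RR^d$ and $\epsilon>0$,
$$
\Pr(G\le y+\epsilon)-\Pr(G\le y)\le\epsilon\sqrt{2\log(d+1)}.
$$
\end{lemma}

\begin{proof}
Dividing each coordinate by its standard deviation can only shrink the increment $\epsilon$ in that coordinate. We may therefore assume unit variances, so that $\rho_{jk}:=\Ep[G_jG_k]\le1$. For $\lambda>0$, let $g(t):=\Ep[F(\lambda(G-y-t))]$, $t\in\RR$. Below, $F$ and $\pi_j$ are evaluated at $\lambda(G-y-t)$. Since $\partial_k\pi_j=\pi_j(1\{j=k\}-\pi_k)$, Gaussian integration by parts gives
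$$
\Ep[G_j\pi_j]=\lambda\Ep\Big[\pi_j\Big(1-\sum_k\rho_{jk}\pi_k\Big)\Big]\ge\lambda\Ep[\pi_jF].
$$
Since $\partial_jF=-\pi_jF$, it follows with $M:=\max(0,G_1,\dots,G_d)$ that
$$
g'(t)=\lambda\sum_j\Ep[\pi_jF]\le\Ep\Big[\sum_j\pi_jG_j\Big]\le\Ep[M]\le\sqrt{2\log(d+1)}.
$$
The last step is Jensen's bound $e^{s\Ep[M]}\le(d+1)e^{s^2/2}$ at $s=\sqrt{2\log(d+1)}$. Now integrate over $t\in[0,\epsilon]$ and let $\lambda\to\infty$. No $G_j$ has an atom, so $g(t)\to\Pr(G\le y+t)$ by bounded convergence.
\end{proof}

\section{Proofs for Section \ref{sec: clt}}\label{app: proofs}

\noindent
{\bf Proof of Theorem \ref{thm: clt}.}
Abbreviate $B=B_n$, $\delta=\delta_n$, and $L=\log(pn)$. The bound is trivial unless $\delta\le1/2$, which we assume. Either part of Condition E gives
\begin{equation}\label{eq: growth}
B^2L^7\le n\delta^6.
\end{equation}
In particular, $n\ge64(\log2)^7>4$. Hence $L\ge1$ and, by \eqref{eq: growth} again, $1/n\le\delta$.

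By continuity from below, it is enough to treat bounded rectangles. Note that $a\le x\le b$ if and only if $(x',-x')'\le(b',-a')'$. We therefore replace each of $Z_i$, $r_n$, and $T:=\sqrt n(\hat\theta-\theta_0)$ by its image under $x\mapsto(x',-x')'$, a vector in $\RR^d$ with $d=2p$. This preserves the moment bounds and $\|r_n\|_\infty$. Take independent $G_i\sim N(0,\Ep[Z_iZ_i'])$, independent of the data, and put $G:=n^{-1/2}\sum_iG_i$. Our task is to compare $\Pr(T\le y)$ with $\Pr(G\le y)$ for $y\in\RR^d$. We will use Lemma \ref{lem: sums} with
$$
X_i:=Z_i/\tau,\qquad Y_i:=G_i/\tau,\qquad\tau:=\delta\sqrt n/L^{3/2}.
$$

\medskip
{\bf Step 1.} We check that $\mu\le3L$ and $\gamma\le2\delta$. By \eqref{eq: growth},
$$
nB/\tau^3\le L\qquad\text{and}\qquad\tau/B\ge L^2/\delta^2\ge4L.
$$
Since $\Ep|G_{ij}|^3\le2(\Ep[Z_{ij}^2])^{3/2}\le2\Ep|Z_{ij}|^3$, Condition M gives $\mu\le3nB/\tau^3\le3L$. Next, by the union bound and Markov's inequality,
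\begin{equation}\label{eq: tails}
\Pr\Big(\max_{i,j}|Z_{ij}|>\tau\Big)\le
\begin{cases}
2nd\,e^{-\tau/B}\le4e^{-3L}\le1/n\le\delta&\text{under E.1},\\
nB^4/\tau^4=B^4L^6/(n\delta^4)\le\delta&\text{under E.2}.
\end{cases}
\end{equation}
In both cases $\Ep[Z_{ij}^2]\le2B^2$; under E.1 this follows from $1+t^2/2\le e^{|t|}$. Thus
$$
\Pr(|G_{ij}|>\tau)\le2e^{-\tau^2/(4B^2)}\le2e^{-\tau/B},
$$
and the first line of \eqref{eq: tails} also bounds $\Pr(\max_{i,j}|G_{ij}|>\tau)$. Hence $\gamma\le2\delta$.

\medskip
{\bf Step 2.} We turn the shift into a probability. Because $\log(dn)\le2L$, the shift in Lemma \ref{lem: sums}, measured on the scale of $G$, is
$$
\frac{\tau}{\sqrt n}\big(2\log(dn)+K\mu\big)\le\frac{(4+3K)\delta}{\sqrt L}.
$$
Also, $\gamma+2/n\le4\delta$. By Condition A, $r_n$ adds at most $\delta/\sqrt L$ to the shift, outside an event of probability at most $\beta_n$. Put $\epsilon:=(5+3K)\delta/\sqrt L$ and apply Lemma \ref{lem: sums} twice, the second time with the $X_i$'s and $Y_i$'s interchanged:
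$$
\Pr(G\le y-\epsilon)-4\delta-\beta_n\le\Pr(T\le y)\le\Pr(G\le y+\epsilon)+4\delta+\beta_n.
$$
By Condition M and Lemma \ref{lem: anti}, each of $\Pr(G\le y\pm\epsilon)$ is within $\epsilon\sqrt{2\log(d+1)}\le2\epsilon\sqrt L$ of $\Pr(G\le y)$. Therefore
$$
|\Pr(T\le y)-\Pr(G\le y)|\le(14+6K)\delta+\beta_n,
$$
and $14+6K=14+162e^3<3300$.\qed

\medskip
\noindent
{\bf Proof of Remark \ref{rem: q}.}
Inequality \eqref{eq: growth} and the bound $\Ep[Z_{ij}^2]\le2B^2$ still hold. The only other use of Condition E was to bound the probability in \eqref{eq: tails}, which is now at most
$$
\frac{nB^q}{\tau^q}=\Big(\frac{B^2L^3}{n^{1-2/q}\delta^2}\Big)^{q/2}\le\delta^{q/2}\le\delta.
$$
The rest of the proof is unchanged.\qed

\end{document}
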